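# Reference priors for exponential families with dimension beyond $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We maximize the Shannon mutual information over all priors, to within $o(1)$, in exponential families whose dimension $p$ is at most $n^{1-\epsilon}$, where $n$ is the sample size and $\epsilon>0$ is arbitrary. We assume that the cumulants are bounded in operator norm, that the Fisher information is bounded below, and that the parameter set is smooth, bounded and convex and satisfies a mean curvature condition. Under these assumptions Jeffreys' prior is asymptotically optimal if and only if $p=o(\sqrt n)$. When $p$ is of order $\sqrt n$, an optimal prior occupies a boundary layer whose profile solves a one-dimensional capacity problem. For larger $p$, every optimal prior collapses onto the boundary, and Jeffreys' prior asymptotically loses at least one nat. If $\sqrt n\ll p\ll n^{2/3}$, an optimal prior is the Fisher surface measure tilted by an explicit function of mean curvature and skewness. In general, $k$ steps of Bernardo's fixed point iteration on the boundary suffice when $\sqrt n\ll p\ll n^{(k+1)/(k+2)}$. We verify the assumptions on balls in the normal, multinomial and Dirichlet models.

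**AMS subject classifications:** Primary 62F15; secondary 62B10, 62C10.

**Keywords and phrases:** Objective prior, mutual information, channel capacity, increasing dimension, mean curvature.

**Contents.** 1. Introduction. 2. Setting and assumptions. 3. Statements of results. 4. Examples. 5. Discussion. 6. Appendix A: Expansions for mixtures. 7. Appendix B: Detailed proofs of Theorems 3.1–3.3. 8. Appendix C: Useful lemmas.

## 1. Introduction

Let the data have law $P_\theta$, and let $m_\Pi$ be their marginal law under a prior $\Pi$ on a set $\Theta$. The Shannon mutual information (SMI) and the capacity are

$$I(\Pi)=\int D(P_\theta\|m_\Pi)\,\Pi(d\theta),\qquad \mathcal C_n=\sup_\Pi I(\Pi),$$

where $D$ is relative entropy and the supremum is over all priors on $\Theta$. We call $\delta(\Pi)=\mathcal C_n-I(\Pi)$ the *loss* of $\Pi$. A sequence of priors whose loss tends to zero will be called a *reference prior*.

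The proposal to choose a prior by maximizing the SMI is due to Bernardo (1979); see Berger et al. (2009) for a formal development. In regular models of fixed dimension it leads to Jeffreys' prior (Ibragimov and Hasminsky, 1973; Clarke and Barron, 1994).

Clarke and Ghosal (2010) allowed the dimension $p$ of an exponential family to grow. Building on the posterior normality theorem of Ghosal (2000), they expanded the SMI for smooth priors on a ball and found that Jeffreys' prior still maximizes the expansion. Their rates for the normal, multinomial and Dirichlet models are just below $n^{1/3}$, $n^{1/9}$ and $n^{1/6}$, and they left open whether these are best possible. Two questions arise. At what dimension does Jeffreys' prior cease to be a reference prior, and what takes its place?

Later work bears on both questions. Katsevich (2023, 2024) established posterior normality and Laplace expansions for $p^2\ll n$. Such results evaluate a given smooth prior, whereas exact maximizers of the SMI are typically singular (Smith, 1971). For a normal mean in a ball, Dytso et al. (2019) showed that the uniform prior on the sphere is exactly optimal when $n$ is at most a constant multiple of $p$. Mattingly et al. (2018) and Abbott and Machta (2023) computed optimal priors numerically in models with poorly resolved directions. They observed that the mass moves to the boundary and that Jeffreys' prior can perform badly.

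We answer both questions for $p\le n^{1-\epsilon}$, under the conditions of Section 2. These require bounded cumulants, Fisher information bounded below, and a smooth bounded convex parameter set with a mean curvature property. Every direction is then well resolved by the data. Nevertheless, there are three regimes.

1. If $p\ll\sqrt n$, Jeffreys' prior is a reference prior. This is the only regime in which it is one.
2. If $p\asymp\sqrt n$, a reference prior lives at distance of order $n^{-1/2}$ from the boundary. Its profile is a nearly optimal input for a scalar Gaussian channel with nonnegative inputs, in which the mean curvature sets the cost of the input.
3. If $p\gg\sqrt n$, a reference prior can be taken on the boundary itself. It has a closed form for $p\ll n^{2/3}$, and it is produced by a fixed number of explicit iterations throughout the range.

In each regime we also obtain $\mathcal C_n$ to within $o(1)$.

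The proofs make no normal approximation to the full posterior. We expand logarithms of mixtures in powers of $p/n$ and control all derivatives of the coefficients. This shows that the iteration of Blahut (1972) and Arimoto (1972), whose fixed point equation is also Bernardo's, gains a factor $p/n$ at each step. The gain resembles that of iterated bias reduction, reviewed by Koltchinskii and Li (2023). Expanding the logarithm of a high-dimensional Laplace integral goes back to Shun and McCullagh (1995), and rigorous expansions beyond $p^2\ll n$ are given by Katsevich and Katsevich (2026). We prove the version with parameters that we need. Our upper bounds add components of small weight to a main mixture, a device used by Xie and Barron (1997).

Section 2 gives the assumptions, Section 3 the results, and Section 4 three examples. Section 5 discusses consequences and limitations. The proofs are in the appendices.

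Norms of vectors are Euclidean, and norms of matrices and higher derivatives are operator norms. The symbols $c,C,C_j$ denote positive constants that do not depend on $n$ or $p$ and may change from line to line. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\ll b$ for $a/b\to0$. Bounds are asserted for all large $n$.

## 2. Setting and assumptions

We observe $Y\in\mathbb R^p$ with density

$$f_\theta(y)=\exp\{n(\theta^Ty-\psi(\theta))\}$$

with respect to a $\sigma$-finite measure. For an IID sample from a natural exponential family, $Y$ is the sample mean, which is sufficient. We do not need $n$ to be an integer. Put $\mu=\psi'$ and $F=\psi''$. The family and the parameter set may change with $n$. Throughout, $n\to\infty$ and

$$p\le n^{1-\epsilon}\quad\text{for some fixed }\epsilon>0. \tag{2.1}$$

Let $U$ be an open convex subset of the natural parameter space with diameter at most $C$.

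**Conditions CB:** [Cumulant Bounds] On $U$,

- (CB1) the smallest eigenvalue of $F$ is at least $c$;
- (CB2) $\|\psi^{(j)}\|\le C_j$ for every $j\ge2$.

**Conditions PS:** [Parameter Set]

- (PS1) $\Theta=\{\theta\in U:g(\theta)\le0\}$, where $g$ is convex, $\min g\le-c$, and $\|g^{(j)}\|\le C_j$ on $U$ for every $j\ge0$;
- (PS2) $U$ contains the $c$-neighborhood of $\Theta$.

Regard $F$ as a Riemannian metric. Its volume measure is $dV=\sqrt{\det F}\,d\theta$, and Jeffreys' prior $\Pi_J$ is $V$ normalized on $\Theta$. The squared gradient and the Laplacian of a function $u$ are

$$|\nabla u|_F^2=u'^TF^{-1}u',\qquad \Delta_Fu=\operatorname{tr}(F^{-1}u'')-\tfrac12u'^TF^{-1}(\log\det F)'. \tag{2.2}$$

On $\partial\Theta$, let $A$ be the surface measure of this metric and let $\nu=F^{-1}g'/|\nabla g|_F$ be the outer unit normal. Let $H$ be the mean curvature, meaning the sum of the principal curvatures. For $u$ constant on $\partial\Theta$, the usual splitting of the Laplacian along a hypersurface gives

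$$\Delta_Fu=H\,\partial_\nu u+u''[\nu,\nu]-\tfrac12\psi'''[\nu,\nu,F^{-1}u']\quad\text{on }\partial\Theta. \tag{2.3}$$

Taking $u=g$ gives a formula for $H$ and shows that $H=O(p)$.

**Condition MC:** [Mean Curvature] $\Delta_Fg\ge cp$ on $\Theta$.

By (2.3), this implies $H\asymp p$ when $p$ is large. For a ball of fixed radius $r_*$, take $g=(\|\theta-\theta_*\|^2-r_*^2)/2$. Since $\operatorname{tr}F^{-1}\asymp p$ and $\|(\log\det F)'\|\lesssim p$, formula (2.2) shows that (MC) holds in every family satisfying (CB), provided $r_*$ is a small enough constant. It holds for any fixed radius if

$$\sup_\Theta\|(\log\det F)'\|=o(p). \tag{2.4}$$

Let $T_{ijk}$ be the third cumulants of one observation after standardizing its covariance, that is, the components of $\psi'''$ in an $F$-orthonormal basis. Define

$$s=\frac1{12}\sum_{i,j,k}T_{ijk}^2-\frac18\sum_k\Big(\sum_iT_{iik}\Big)^2,$$

and put

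$$\varphi=\frac1n\Big(\frac{H^2}2+s\Big),\qquad \tau=\frac H{\sqrt n},\qquad \gamma_n=\frac{p-1}2\log\frac n{2\pi e}.$$

Both $\varphi$ and $\tau$ are functions on $\partial\Theta$.

For a mixture $M$ of the densities $f_\theta$ with finite total mass $|M|$, write $R(\theta;M)=\mathrm E_\theta\log(f_\theta/M)$. Nonnegativity of $D(m_\Pi\,\|\,M/|M|)$ gives

$$I(\Pi)\le\int R(\theta;M)\,\Pi(d\theta)+\log|M|, \tag{2.5}$$

with equality when $M$ is proportional to the density of $m_\Pi$.

## 3. Statements of results

### 3.1. The range of Jeffreys' prior

**Theorem 3.1.** *Assume (2.1), (CB), (PS) and (MC). Then $\delta(\Pi_J)\to0$ if and only if $p=o(\sqrt n)$. In that case*

$$\mathcal C_n=\frac p2\log\frac n{2\pi e}+\log V(\Theta)+o(1). \tag{3.1}$$

*Condition (MC) is needed only for the "only if" assertion.*

Thus Jeffreys' prior fails at $\sqrt n$ in every model satisfying the assumptions, including the normal model.

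### 3.2. Dimension of order $\sqrt n$

Let $W\ge0$ have law $\rho$ with finite mean, and let $Z$ be an independent standard normal variable. For $t>0$ define

$$\Psi_t(\rho)=I(W;W+Z)-t\,\mathrm EW,\qquad G(t)=\sup_\rho\Psi_t(\rho).$$

This is the Lagrangian form of the capacity of the optical intensity channel with an average power constraint; see Lapidoth et al. (2009). The function $G$ does not depend on the model.

**Theorem 3.2.** *Assume (CB), (PS), (MC) and $p\asymp\sqrt n$. Then*

$$\mathcal C_n=\gamma_n+\log\int_{\partial\Theta}e^{\varphi+G(\tau)}\,dA+o(1). \tag{3.2}$$

*There are finitely supported laws $\rho_{n,t}$, with $\Psi_t(\rho_{n,t})=G(t)+o(1)$ uniformly over the range of $\tau$, for which the following is a reference prior. Draw $\xi\in\partial\Theta$ from the law proportional to $e^{\varphi+G(\tau)}dA$, draw $W$ from $\rho_{n,\tau(\xi)}$, and set*

$$\theta=\xi-W\nu(\xi)/\sqrt n.$$

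*Moreover, $\liminf\delta(\Pi_J)>0$.*

### 3.3. Dimension beyond $\sqrt n$

Define functions on $\partial\Theta$ by $u_0=0$ and

$$u_{k+1}(\xi)=\mathrm E_\xi\log\frac{f_\xi(Y)e^{u_k(\xi)}}{\int f_{\xi'}(Y)e^{u_k(\xi')}\,dA(\xi')}-\gamma_n. \tag{3.3}$$

Let $\Pi_k$ be the prior proportional to $e^{u_k}dA$. Up to a constant, each log prior density is the expected log posterior density under the preceding prior.

**Theorem 3.3.** *Assume (2.1), (CB), (PS), (MC) and $p/\sqrt n\to\infty$.*

*(a) For every fixed $k\ge0$,*

$$\delta(\Pi_k)+\Big|\mathcal C_n-\gamma_n-\log\int e^{u_k}dA\Big|\lesssim\frac{p^{k+2}}{n^{k+1}}+e^{-cp/\sqrt n}.$$

*In particular, $\Pi_k$ is a reference prior if $p=o(n^{(k+1)/(k+2)})$, and hence whenever $k>1/\epsilon-2$.*

*(b) If $p=o(n^{2/3})$, the prior on $\partial\Theta$ proportional to*

$$\exp\Big\{\frac1n\Big(\frac{H^2}2+s\Big)\Big\}\,dA$$

*is a reference prior, and $\mathcal C_n=\gamma_n+\log\int e^\varphi dA+o(1)$.*

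*(c) Uniformly over all priors $\Pi$ on $\Theta$,*

$$\delta(\Pi)\ge cp\int\operatorname{dist}(\theta,\partial\Theta)\,\Pi(d\theta)-o(1).$$

*Moreover, $\liminf\delta(\Pi_J)\ge1$.*

Part (c) applies to exact maximizers of the SMI. Their mean distance from the boundary is $o(1/p)$, whereas under Jeffreys' prior it is of order $1/p$. Section 4.1 shows that the constant $1$ is attained, and that the loss of Jeffreys' prior can also tend to infinity.

*Sketch of proof of Theorem 3.3.* The increments of (3.3) satisfy $u_{k+1}-u_k=O(p(p/n)^{k+1})$. Therefore $D(P_\xi\|m_{\Pi_k})$ is nearly constant on $\partial\Theta$, and $\Pi_k$ is nearly optimal among priors on the boundary. Moving the true parameter inward by $w/\sqrt n$ changes this relative entropy by about $-\tau w+O(w^2)$, and $\tau\to\infty$. Shallow points thus have smaller risk than boundary points. Deeper points are covered by mixtures on inner surfaces, with negligible total weight. Inequality (2.5) then bounds the SMI of every prior. Details are in Appendix B.

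## 4. Examples

We assume $p\to\infty$. In each example $U$ is a small fixed neighborhood of $\Theta$.

### 4.1. Independent normal model

Here $F$ is the identity and $s=0$. On a ball of radius $r_*$ all conditions hold and $H=(p-1)/r_*$. If $\tau\to t\in(0,\infty)$, Theorem 3.2 gives

$$\mathcal C_n=\gamma_n+\log A(\partial\Theta)+t^2/2+G(t)+o(1).$$

Now let $\sqrt n\ll p\le n^{1-\epsilon}$. By symmetry all the $\Pi_k$ coincide, so the uniform prior $\Pi_0$ on the sphere is a reference prior. By Lemma 6.3, for small $x$ the uniform prior on the sphere of radius $r_*-x$ has SMI

$$I(\Pi_0)-Hx+O(px^2+p^2x/n)+o(1).$$

Under $\Pi_J$ we have $\mathrm EHx\to1$ and $\mathrm Ex^2=O(p^{-2})$. Depths above a fixed constant have probability at most $e^{-cp}$, while $\mathcal C_n\lesssim n$. Concavity of the SMI in the prior gives $I(\Pi_J)\ge I(\Pi_0)-1-o(1)$. With Theorem 3.3(c), this yields

$$\delta(\Pi_J)\to1.$$

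Without symmetry the loss can be much larger. Split $\theta$ into two blocks of size $m=p/2$, and take the ellipsoid $\|\theta^{(1)}\|^2+\|\theta^{(2)}\|^2/2\le1$. If $\mathrm E_\Pi\|\theta^{(1)}\|^2=z$, the Gaussian maximum entropy bound gives

$$I(\Pi)\le B(z):=\frac p4\Big[\log\Big(1+\frac{2nz}p\Big)+\log\Big(1+\frac{4n(1-z)}p\Big)\Big].$$

A product of uniform priors on two spheres attains $B(z)-O(\log n)$. To see this, consider one sphere of radius $r$ and put $v=1+nr^2/m$. By rotational symmetry, its deficit is the relative entropy of a noncentral variable $Q\sim\chi^2_m(nr^2)$ from $v\chi^2_m$. The density of $Q$ is at most $1/2$ and $\mathrm EQ=mv$. Its Poisson mixture representation gives $\mathrm EQ^{-1}\le(mv-4)^{-1}$, so $\mathrm E\log(mv/Q)=O(1/m)$. Stirling's formula now bounds the deficit by $O(\log n)$.

The function $B$ has $B''\le-cp$ and is maximized at $z=1/2-p/(8n)$. Both $\Pi_J$ and $\Pi_0$ have $z=1/2+O(p^{-1/2})$. For $\Pi_0$, this holds because it has bounded density with respect to the linear image of the uniform law on a sphere. Hence

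$$\min\{\delta(\Pi_J),\delta(\Pi_0)\}\ge cp^3/n^2-C\log n.$$

Thus the tilting in Theorem 3.3(a) cannot be omitted.

### 4.2. Multinomial model

Take $N$ observations in $p+1$ cells with probabilities $\pi_j\propto e^{\theta_j}$, where $\sum_j\theta_j=0$. Let $\Theta$ be a ball of fixed radius about zero in this subspace. This set differs from the coordinatewise bounded set in the multinomial example of Clarke and Ghosal (2010).

Put $n=N/p$ and $\psi=p\log\sum_je^{\theta_j}$. On $U$ we have $\pi_j\asymp1/p$. For a unit vector $v$ in the subspace, $\psi^{(k)}[v,\dots,v]$ is $p$ times the $k$th cumulant of $v_j$ under $\pi$. Therefore $F[v,v]\ge c$ and

$$|\psi^{(k)}[v,\dots,v]|\lesssim\sum_j|v_j|^k\le1\qquad(k\ge2).$$

Polarization gives (CB). Also $\det F\propto\prod_j\pi_j$, whose logarithmic gradient has bounded coordinates $1-(p+1)\pi_j$. This gives (2.4).

The theorems therefore apply for $p\le N^{1/2-\epsilon}$. In this range Jeffreys' prior is a reference prior exactly when $p=o(N^{1/3})$. The closed form of Theorem 3.3(b) applies when $N^{1/3}\ll p\ll N^{2/5}$.

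### 4.3. Dirichlet model

Here $\psi(\theta)=\sum_j\log\Gamma(\theta_j)-\log\Gamma(\theta_+)$, where $\theta_+=\sum_j\theta_j$. Let $\Theta$ be a ball of fixed radius $r_*$ about $(a,\dots,a)$, with $a>r_*$ fixed. Then $\theta_+\asymp p$.

The trigamma function at $x$ lies between $x^{-1}+x^{-2}/2$ and $x^{-1}+x^{-2}$. With the Cauchy–Schwarz inequality, this gives

$$F[v,v]\ge\sum_j\frac{v_j^2}{2\theta_j^2}-\frac{(\sum_jv_j)^2}{\theta_+^2}\ge(c-C/p)\|v\|^2.$$

For $k\ge2$, the $k$th derivative of $\log\Gamma(\theta_+)$ has norm $O(p^{1-k/2})$. Hence (CB) holds. For a unit vector $v$, the matrix $\psi'''[v,\cdot,\cdot]$ is diagonal plus rank one and has trace norm $O(\sqrt p)$. This gives (2.4).

All three theorems apply for $p\le n^{1-\epsilon}$. In this range Jeffreys' prior is a reference prior exactly when $p=o(\sqrt n)$.

## 5. Discussion

In fixed dimension, restricting the parameter space changes only the support and the normalizing constant of the reference prior. Under our assumptions this ceases to be true at $p\asymp\sqrt n$, long before the model becomes hard to estimate. From there on, the location and curvature of the boundary determine where the optimal prior puts its mass. If the restriction was made only to obtain a proper prior, the information criterion inherits that arbitrary choice. If the restriction is real, as in coding, the mixtures of Appendix B have maximum redundancy $\mathcal C_n+o(1)$ and so are asymptotically minimax.

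A prior carried by the boundary is unsuitable for inference about interior points. Mixing in $\Pi_J$ with weight $n^{-2}$ restores full support and, by concavity, costs only $O(1/n)$ in SMI.

Our results do not cover dimension proportional to $n$, parameter sets with corners, or, beyond $p=o(\sqrt n)$, sets that violate (MC). We also do not know whether the exponents $(k+1)/(k+2)$ are sharp for $k\ge1$.

## 6. Appendix A: Expansions for mixtures

Assume (2.1), (CB) and (PS). After translating $\theta$ and $Y$ and changing the dominating measure, we may suppose $g(0)\le-c$, $\psi(0)=0$ and $\mu(0)=0$. Put $q=p-1$.

A smooth map on a Euclidean ball belongs to $\mathcal S(a)$ if its $j$th derivative has norm at most $C_ja$ for every $j\ge0$. Its values may be scalars, vectors or multilinear forms. Thus $\psi,g\in\mathcal S(1)$.

The product rule, the chain rule and the inverse function theorem involve no dimensional constants. Hence $\mathcal S(a)\mathcal S(a')\subset\mathcal S(aa')$, and substituting a map in $\mathcal S(1)$ preserves $\mathcal S(a)$. Inverses and implicit functions of well-conditioned maps in $\mathcal S(1)$ lie in $\mathcal S(1)$ on balls of fixed radius. Dimension enters through traces, which send $\mathcal S(a)$ to $\mathcal S(pa)$. In particular, the log determinant of a well-conditioned matrix in $\mathcal S(1)$ lies in $\mathcal S(p)$.

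By convexity, $\|g'\|\ge c$ wherever $g\ge g(0)/2$, and $-g\asymp\operatorname{dist}(\cdot,\partial\Theta)$ on $\Theta$. Around each $\xi_0\in\partial\Theta$, the boundary is therefore a graph $t\mapsto\xi(t)$ over a ball of fixed radius in its tangent plane, with $\xi(\cdot)\in\mathcal S(1)$. We call this the chart at $\xi_0$. Put

$$\Xi=\partial_t\xi,\qquad \Gamma=\Xi^TF\Xi,\qquad \theta(\xi,x)=\xi-x\nu(\xi).$$

Then $dA=\sqrt{\det\Gamma}\,dt$. We call $x$ the depth.

Define the $q\times q$ matrices $B_1=\psi'''[\nu,\Xi,\Xi]$ and $B_2=(F\nu)\cdot\partial_t^2\xi$. The first variation of area gives the first equality below, and differentiating $\Xi^TF\nu=0$ gives the second:

$$H=\operatorname{tr}\Gamma^{-1}\big(\Xi^TF\,\partial_t\nu+\tfrac12B_1\big)=-\operatorname{tr}\Gamma^{-1}\big(B_2+\tfrac12B_1\big). \tag{6.1}$$

In every chart, $H\in\mathcal S(p)$ and $s\in\mathcal S(p^2)$.

A function on $\partial\Theta$ belongs to $\mathcal S^*(a)$ if there is a radius $r>0$ with the following property. For every $K$ and every chart, the function differs on $\|t\|\le r$ by $O(n^{-K})$ from a member of $\mathcal S(a)$, uniformly in the chart. We use the same notation for functions with further arguments. Radii, and the constant $x_0$ below, will be reduced finitely many times.

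**Lemma 6.1.** *For some $x_0>0$, the map $(\xi,x)\mapsto\theta(\xi,x)$ is injective on $\partial\Theta\times[-x_0,x_0]$ and covers a neighborhood of $\partial\Theta$ of fixed width. Points of $\Theta$ correspond to $x\ge0$, and for them $x\asymp\operatorname{dist}(\theta,\partial\Theta)$. In these coordinates $dV=j\,dA\,dx$, where*

$$\log j\in\mathcal S(p),\qquad \log j(\xi,0)=0,\qquad \partial_x\log j(\xi,0)=-H+O(1). \tag{6.2}$$

*Under (MC), for all $z\ge0$,*

$$\Pi_J\{\operatorname{dist}(\theta,\partial\Theta)\ge z\}\le e^{-cpz},\qquad V(\Theta)\lesssim A(\partial\Theta)/p. \tag{6.3}$$

*Proof.* The derivative $[\Xi,-\nu]$ at $x=0$ is well conditioned, so the inverse function theorem applies in each chart. Two preimages of one point lie in a common chart if $x_0$ is small, which proves injectivity. The claims about depth follow from $g(\theta(\xi,x))=-x|\nabla g|_F+O(x^2)$.

At $x=0$, the Gram matrix of the coordinates in the metric $F$ is $\operatorname{diag}(\Gamma,1)$. By (6.1), half its log determinant has $x$-derivative $-H-\frac12\psi'''[\nu,\nu,\nu]$. This proves (6.2).

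Let $v(z)=V\{g\le z\}$ for $g(0)/2\le z\le0$. The coarea formula and the divergence theorem give

$$v'(z)=\int_{g=z}\frac{dA}{|\nabla g|_F}\ge c\int_{g=z}|\nabla g|_F\,dA=c\int_{g\le z}\Delta_Fg\,dV\ge cp\,v(z),$$

where $A$ denotes surface measure on the level set. Integration gives the first part of (6.3). The same display at $z=0$ gives the second. □

**Localization.** The following reduction is used in the next three lemmas. Consider a mixture over $U$ with $\log|M|=O(p\log n)$, and note that $p\log n=o(n)$. Let

$$\mathcal E=\{\|Y-\mu(\theta)\|\le r'\}$$

for a small constant $r'$. We have $|\log(f_\theta/M)|\lesssim n(1+\|Y\|)$. By Lemma 8.2, the event $\mathcal E^c$ therefore contributes $O(e^{-cn})$ to $R(\theta;M)$.

If $\|y-\mu(\theta_0)\|\le2r'$, strong convexity gives

$$[\psi(\theta')-y^T\theta']-[\psi(\theta_0)-y^T\theta_0]\ge c\|\theta'-\theta_0\|^2-2r'\|\theta'-\theta_0\|.$$

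The same difference is at most $C\|\theta'-\theta_0\|^2+2r'\|\theta'-\theta_0\|$. Each mixing measure below gives mass at least $e^{-Cp\log n}$ to a ball about $\theta_0$ whose radius is a small constant times $r$, provided $x_0$ is small relative to $r$. If $r'$ is also small relative to $r$, then parameters outside the ball or chart of radius $r$ about $\theta_0$ contribute a fraction $O(e^{-cn})$ of $M(y)$.

**Lemma 6.2.** *Let $\theta\in\Theta$, and let $\Omega\subset U$ contain a ball of fixed radius about $\theta$. Suppose $u=O(p)$ on $\Omega$ and $u\in\mathcal S(p)$ on that ball. For $M=\int_\Omega f_{\theta'}e^{u(\theta')}dV(\theta')$,*

$$R(\theta;M)=\frac p2\log\frac n{2\pi e}-u+\frac1n\Big(s-\Delta_Fu-\frac12|\nabla u|_F^2\Big)+O(p^3/n^2),$$

*with the right side evaluated at $\theta$.*

The terms in $u$ are familiar in fixed dimension; compare Komaki (2006).

*Proof.* Let $\hat\theta=\mu^{-1}$, let $\psi^*$ be the convex conjugate of $\psi$, and put $v=u+\frac12\log\det F$. On $\mathcal E$, Lemma 8.1 gives

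$$\log M(y)=n\psi^*(y)+\frac p2\log\frac{2\pi}n+u(\hat\theta(y))+\frac{c_1(y)}n+O(p^3/n^2).$$

Apply Lemma 8.2 to each term. This gives the stated leading terms and error, and it remains to compute the coefficient of $1/n$.

Use coordinates in which $F(\theta)$ is the identity, and sum over repeated indices. Put $\kappa_k=T_{iik}$, $\rho_1=\kappa_k\kappa_k$, $\rho_2=T_{ijk}T_{ijk}$, $\rho_4=\psi_{iijj}$ and $\beta=\rho_1/8+\rho_2/12-\rho_4/8$. Differentiation gives

$$\psi^*_{ijk}=-T_{ijk},\qquad \psi^*_{iijj}=-\rho_4+\rho_1+2\rho_2,$$

$$v_k=u_k+\tfrac12\kappa_k,\qquad v_{ii}=u_{ii}+\tfrac12(\rho_4-\rho_2).$$

By (8.3) and (8.4), the contributions of $n\psi^*$, $u\circ\hat\theta$ and $c_1/n$ to the coefficient in $\mathrm E_\theta\log M$ are, respectively,

$$\beta,\qquad \tfrac12(u_{ii}-u_k\kappa_k),\qquad \beta+\tfrac12(v_{ii}+v_kv_k-v_k\kappa_k).$$

Their sum is $-s+\Delta_Fu+\frac12|\nabla u|_F^2$. □

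For a function $u$ on $\partial\Theta$, define the mixture at depth $x$ and its risks by

$$M_{u,x}=\int f_{\theta(\xi,x)}e^{u(\xi)}dA(\xi),\qquad R_u(\xi,x,x')=R(\theta(\xi,x);M_{u,x'}).$$

Write $R_u(\xi)=R_u(\xi,0,0)$ and $Z_u=\int e^udA$.

**Lemma 6.3.** *If $u\in\mathcal S^*(p^2/n)$, then $R_u(\cdot)-\gamma_n\in\mathcal S^*(p^2/n)$. For every $K$ and $|x|,|x'|\le x_0$, uniformly in $\xi$,*

$$R_u(\xi,x,x')=R_u(\xi)-H(\xi)x+O\Big(n(x-x')^2+p(x^2+x'^2)+\frac{p^2}n(|x|+|x'|)+n^{-K}\Big). \tag{6.4}$$

*Proof.* Localize to the chart at $\xi_0$ and replace $u$ by a smooth approximant. Put $\vartheta(t,x')=\theta(\xi(t),x')$ and $\Phi=\psi(\vartheta)-y^T\vartheta$. Then

$$\Phi_{tt}=\vartheta_t^TF(\vartheta)\vartheta_t+(\mu(\vartheta)-y)\cdot\vartheta_{tt}.$$

This matrix is bounded below when the radii are small. The minimizer $\hat t(y,x')$ lies in $\mathcal S(1)$ and satisfies $\|\hat t\|\lesssim\|y-\mu(\xi_0)\|+|x'|$. Lemma 8.1 yields

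$$\log M_{u,x'}(y)=\frac q2\log\frac{2\pi}n+n\ell_0(y,x')+\ell_1(y,x')+\mathcal S^*(p^2/n). \tag{6.5}$$

Here $\ell_0=-\Phi\in\mathcal S(1)$ and $\ell_1=\frac12\log(\det\Gamma/\det\Phi_{tt})\in\mathcal S(p)$, both evaluated at $\hat t$. The term $u(\xi(\hat t))$ is included in the remainder.

Take expectations at $\theta=\theta(\xi,x)$ by Lemma 8.2, using $\partial_y^2\ell_0=\vartheta_t\Phi_{tt}^{-1}\vartheta_t^T$. We obtain

$$R_u(\xi,x,x')=\gamma_n+n\Lambda+b+\mathcal S^*(p^2/n), \tag{6.6}$$

where, with $y=\mu(\theta)$,

$$\Lambda=\theta^Ty-\psi(\theta)-\ell_0,\qquad b=\frac q2-\frac12\operatorname{tr}\big(\Phi_{tt}^{-1}\vartheta_t^TF(\theta)\vartheta_t\big)-\ell_1\in\mathcal S(p).$$

Since $n\Lambda=\min_tD(P_\theta\|P_{\vartheta(t,x')})$, we have $0\le\Lambda\lesssim(x-x')^2$.

When $x'=x$, the minimizing parameter is $\theta$ itself. Then $b$ is the log ratio of the area elements at depths $x$ and $0$. Thus, at $x=x'=0$, we have $b=0$ and $(\partial_x+\partial_{x'})b=-H$. With (6.6), this already proves the first assertion.

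Next fix $x'=0$ and differentiate in $x$ at zero. We have $\partial_xy=-F\nu$, so $\partial_x\hat t=-\Gamma^{-1}\Xi^TF\nu=0$. Consequently $\partial_x\Phi_{tt}=B_2$, and the derivative of $\vartheta_t^TF(\theta)\vartheta_t$ is $-B_1$. By (6.1),

$$\partial_xb=\operatorname{tr}\Gamma^{-1}\big(B_2+\tfrac12B_1\big)=-H,\qquad \partial_{x'}b=0\qquad\text{at }x=x'=0. \tag{6.7}$$

Taylor's formula in (6.6) now gives (6.4). □

**Lemma 6.4.** *For each fixed $k$, we have $u_k\in\mathcal S^*(p^2/n)$ and*

$$u_{k+1}-u_k=R_{u_k}-\gamma_n\in\mathcal S^*(p^{k+2}/n^{k+1}).$$

*Proof.* The equality restates (3.3), and the case $k=0$ is Lemma 6.3.

Let $u\in\mathcal S^*(p^2/n)$ and $v\in\mathcal S^*(a)$ with $a\le p^2/n$. The quantity $\log(M_{u+v,0}/M_{u,0})$ is the integral over $\lambda\in[0,1]$ of the posterior mean of $v$ under the prior $e^{u+\lambda v}dA$. By (8.1) it equals $v(\xi(\hat t(y,0)))+\mathcal S^*(ap/n)$. At $y=\mu(\xi)$ the first term is $v(\xi)$. Lemma 8.2 therefore gives

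$$R_{u+v}-R_u+v\in\mathcal S^*(ap/n).$$

Take $u=u_{k-1}$ and $v=u_k-u_{k-1}=R_{u_{k-1}}-\gamma_n$. The left side becomes $R_{u_k}-\gamma_n$, which completes the induction. □

For $p=o(n^{2/3})$, the depth behaves like the mean of a single normal observation.

**Lemma 6.5.** *Let $p=o(n^{2/3})$, fix $L$, and let $\theta=\theta(\xi,w/\sqrt n)$ with $0\le w\le L$. There is a random variable $S$ such that, on $\mathcal E$ and for $|w'|\le x_0\sqrt n$,*

$$\log\frac{M_{0,w'/\sqrt n}(Y)}{M_{0,w/\sqrt n}(Y)}=(w'-w)S-\frac{(w'-w)^2}2(1+\zeta)+O(1/n), \tag{6.8}$$

*where $|\zeta|\le1/2$ and $|\zeta|\lesssim\|Y-\mu(\theta)\|+(L+|w'|)/\sqrt n+p/n$. Uniformly in $\xi$ and $w$, the law of $S$ under $P_\theta$ tends to $N(0,1)$, and $S^2$ is uniformly integrable.*

*Proof.* Use the chart at $\xi$. By (6.5), $\log M_{0,x'}(y)$ is a constant plus $n\ell(y,x')+O(1/n)$, where $\ell=\ell_0+\ell_1/n+\mathcal S(p^2/n^2)$ is smooth. The envelope theorem gives $\partial_{x'}\ell_0=-(y-\mu(\vartheta))^T\nu$, evaluated at $\hat t$. Since $\Xi^TF\nu=0$ and $\nu^TF\nu=1$, it follows that

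$$\partial_y\partial_{x'}\ell_0=-\nu(\xi),\qquad \partial_{x'}^2\ell_0=-1\qquad\text{at }(y,x')=(\mu(\xi),0).$$

Put $x=w/\sqrt n$, $h=\partial_{x'}\ell(\cdot,x)$ and $S=\sqrt n\,h(Y)1_{\mathcal E}$. Taylor's formula in $x'$ gives (6.8).

Write $\mu=\mu(\theta)$ and $\bar Y=Y-\mu$, and expand $h$ to second order at $\mu$. The mean of the Taylor polynomial is

$$h(\mu)+\frac{\operatorname{tr}(Fh''(\mu))}{2n}=-\partial_{x'}(\Lambda+b/n)\big|_{x'=x}+O(p^2/n^2)=O(px/n+p^2/n^2).$$

Here we used (6.7) and the fact that $\Lambda$ is minimized at $x'=x$. This mean is $o(n^{-1/2})$.

The quadratic term has variance $O(p/n^2+p^2/n^3)=o(1/n)$, because the second and fourth cumulants of $Y$ are $F/n$ and $\psi^{(4)}/n^3$. By Lemma 8.2, the remainder has $L_2$ norm $O((p/n)^{3/2})=o(n^{-1/2})$. Finally, $h'(\mu)=-\nu(\xi)+o(1)$. Therefore

$$S+\sqrt n\,\nu(\xi)^T\bar Y\to0\quad\text{in }L_2.$$

The variable $\sqrt n\,\nu^T\bar Y$ is centered, its variance tends to one, and its higher cumulants tend to zero. This proves the last assertion. □

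**Lemma 6.6.** *If $p=o(n^{2/3})$, then $u_1=R_0-\gamma_n=\varphi+o(1)$ uniformly on $\partial\Theta$.*

*Proof.* Let $M=\int_{-x_0}^{x_0}M_{0,x}\,dx$. This is a mixture as in Lemma 6.2, with $u=-\log j$. On $\partial\Theta$ we have $u=0$ and $\partial_\nu u=-H+O(1)$. Hence $|\nabla u|_F^2=H^2+O(p)$, and (2.3) gives $\Delta_Fu=-H^2+O(p)$. Thus

$$R(\xi;M)=\frac p2\log\frac n{2\pi e}+\varphi(\xi)+o(1).$$

On the other hand, exponentiate (6.8) with $w=0$ and integrate over $w'$. This shows that

$$\log(\sqrt n\,M/M_{0,0})-\tfrac12\log2\pi-\tfrac12S^2\to0$$

in probability. Since $|\zeta|\le1/2$, the logarithm lies between $-C$ and $C+S^2$ on $\mathcal E$. The convergence therefore holds in mean, and

$$R(\xi;M)=R_0(\xi)+\tfrac12\log\frac n{2\pi e}+o(1).$$

Comparing the two expressions for $R(\xi;M)$ proves the lemma. □

For a finite measure $\rho$ on $[0,\infty)$, put

$$\mathcal K(w;\rho)=-\mathrm E\log\int e^{(w'-w)Z-(w'-w)^2/2}\rho(dw').$$

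If $\rho$ is a probability measure, this is $D(N(w,1)\,\|\,\rho*N(0,1))$, and $\Psi_t(\rho)=\int[\mathcal K(w;\rho)-tw]\,\rho(dw)$.

**Lemma 6.7.** *Let $p\asymp\sqrt n$, and let $\lambda$ be a fixed nonzero finite measure on $[0,L]$. Suppose that $c\le\omega(\xi,w)\le C$ and that $\omega$ is $C$-Lipschitz in $\xi$. Put*

$$M=\iint f_{\theta(\xi,w/\sqrt n)}\,\omega(\xi,w)\,dA(\xi)\,\lambda(dw).$$

*Then, uniformly for $\theta=\theta(\xi,w/\sqrt n)$ with $0\le w\le L$,*

$$R(\theta;M)=\gamma_n+\varphi(\xi)-\tau(\xi)w+\mathcal K(w;\omega(\xi,\cdot)\lambda)+o(1).$$

*Proof.* Lemmas 6.3 and 6.6 give $R(\theta;M_{0,w/\sqrt n})=\gamma_n+\varphi-\tau w+o(1)$. Also

$$M=\int M_{0,w'/\sqrt n}\,\langle\omega(\cdot,w')\rangle\,\lambda(dw'),$$

where the bracket is the posterior mean for the mixture $M_{0,w'/\sqrt n}$.

Apply (8.1) to $h=\|t\|^2$ in the chart at $\xi$. It shows that, on $\mathcal E$, the bracket equals $\omega(\xi,w')+O(\|Y-\mu(\theta)\|+\sqrt{p/n})$, uniformly in $w'$. By (6.8), $\log(M/M_{0,w/\sqrt n})$ therefore differs by $o(1)$ in mean from

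$$\log\int e^{(w'-w)S-(w'-w)^2/2}\omega(\xi,w')\,\lambda(dw').$$

This is an $L$-Lipschitz function of $S$. By Lemma 6.5, replacing $S$ by $Z$ changes its expectation by $o(1)$. □

## 7. Appendix B: Detailed proofs of Theorems 3.1–3.3

We first construct a mixture of small mass that covers the points away from the boundary.

**Lemma 7.1.** *Assume also (MC) and $p\ge c\sqrt n$. Let $u\in\mathcal S^*(p^2/n)$ and fix $0<\eta\le1/4$. There is $x_1>0$ such that, for every fixed integer $L\ge1$, some mixture $M'$ has the following properties, with constants independent of $L$.*

1. *$|M'|\lesssim(e^{-cLp/\sqrt n}+e^{-cp})Z_u$.*
2. *$R(\theta(\xi,x);M')\le R_u(\xi)-(1-2\eta)H(\xi)x+C$ for $L/\sqrt n\le x\le x_1$.*
3. *$R(\theta;M')\le\gamma_n-cp$ for every $\theta\in\Theta$ not of the form $\theta(\xi,x)$ with $0\le x\le x_1$.*

*Proof.* Let $\tau_0=\min\tau\asymp p/\sqrt n$. Since $H\asymp p$ and $p/n\to0$, (6.4) allows us to choose $x_1$ so that

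$$R_u(\xi,x,x')\le R_u(\xi)-(1-\eta)Hx+Cn(x-x')^2+O(n^{-K}) \tag{7.1}$$

for $0\le x'\le x\le x_1$.

The points in assertion 3 have distance at least $2r$ from $\partial\Theta$, for some constant $r>0$. Let $\Omega$ consist of the points of $\Theta$ at distance at least $r$ from $\partial\Theta$. By (6.3), $V(\Omega)\lesssim e^{-2\beta p}A(\partial\Theta)/p$ for a constant $\beta>0$. Define

$$M'=\sum_{L\le i\le x_1\sqrt n}e^{-\eta\tau_0i}M_{u,i/\sqrt n}+\sqrt n\,e^{\beta p}\int_\Omega f_{\theta'}\,dV(\theta').$$

Assertion 1 follows because $\tau_0\ge c$ and $A(\partial\Theta)\le e^{o(p)}Z_u$. For assertion 2, keep only the term $i=\lfloor\sqrt n\,x\rfloor$ and use (7.1). For assertion 3, keep only the integral. Lemma 6.2 bounds the resulting risk by $\gamma_n-\beta p+O(p^2/n)$. □

**Proof of Theorem 3.3.** Put $u=u_k$ and $\varepsilon_k=p^{k+2}/n^{k+1}$. Lemma 6.4 and the equality case of (2.5) give

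$$I(\Pi_k)=\gamma_n+\log Z_u+O(\varepsilon_k). \tag{7.2}$$

Take $K=k+1$ in (7.1), take $M'$ from Lemma 7.1 with $L=1$, and let $M=M_{u,0}+M'$. Then $\log|M|\le\log Z_u+Ce^{-cp/\sqrt n}$.

Define $P(\theta)=(1-3\eta)H(\xi)x$ if $\theta=\theta(\xi,x)$ with $0\le x\le x_1$. Elsewhere in $\Theta$ let $P(\theta)=cp$, with the constant of assertion 3. We claim that

$$R(\theta;M)\le\gamma_n+C\varepsilon_k-P(\theta)\quad\text{on }\Theta.$$

For $x\le n^{-1/2}$, use (7.1) with $x'=0$, and note that $Cnx^2\le\eta Hx$ because $\tau_0\to\infty$. For $n^{-1/2}\le x\le x_1$, use assertion 2 and $C\le\eta Hx$. For the remaining points use assertion 3.

By (2.5), every prior satisfies

$$I(\Pi)\le\gamma_n+\log Z_u+C\varepsilon_k+Ce^{-cp/\sqrt n}-\int P\,d\Pi. \tag{7.3}$$

Since $P\ge0$, (7.2) and (7.3) prove (a).

If $p=o(n^{2/3})$, then $\varphi=u_1+o(1)$ uniformly by Lemma 6.6. Hence $R_\varphi=R_{u_1}+o(1)=\gamma_n+o(1)$ and $\log Z_\varphi=\log Z_{u_1}+o(1)$. Part (b) follows from (a) with $k=1$.

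For (c), choose $k$ so that $\varepsilon_k\to0$. Then (7.2) and (7.3) give $\delta(\Pi)\ge\int P\,d\Pi-o(1)$. The first assertion follows from $P\ge cp\operatorname{dist}(\cdot,\partial\Theta)$.

Finally, fix $L$. By (6.3), the set of points $\theta(\xi,x)$ with $0\le Hx\le L$ has Jeffreys probability at least $1-e^{-cL}$. On this set $j=e^{-Hx+o(1)}$ by (6.2). The conditional law of $Hx$ therefore tends to the unit exponential law conditioned on $[0,L]$. Letting $L\to\infty$ gives $\liminf\int P\,d\Pi_J\ge1-3\eta$. Since $\eta$ is arbitrary, $\liminf\delta(\Pi_J)\ge1$. □

**Proof of Theorem 3.2.** The function $\tau$ takes values in a fixed compact interval $\mathcal T\subset(0,\infty)$. The functions $\tau$, $\varphi$ and $G(\tau)$ are bounded and Lipschitz, uniformly in $n$. Put $Z_*=\int e^{\varphi+G(\tau)}dA$, so that $Z_*\asymp Z_0$.

Fix a large integer $L$ and a small $\eta'>0$, and take the laws $\rho_t$ from Lemma 8.3. Apply Lemma 6.7 with $\lambda$ equal to counting measure on their common support and

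$$\omega(\xi,w)=e^{\varphi(\xi)+G(\tau(\xi))}\rho_{\tau(\xi)}\{w\}.$$

The resulting mixture $M$ has mass $Z_*$, and for $0\le w\le L$,

$$R(\theta(\xi,w/\sqrt n);M)=\gamma_n+\mathcal K(w;\rho_\tau)-\tau w-G(\tau)+o(1). \tag{7.4}$$

Averaging (7.4) over the normalized mixing measure shows that its SMI is at least

$$\gamma_n+\log Z_*-\eta'-\max_{\mathcal T}(G-G_L)-o(1).$$

For the upper bound, (7.4) is at most $\gamma_n+\eta'+o(1)$ by Lemma 8.3. Take $M'$ from Lemma 7.1 with $u=0$ and $\eta=1/4$. Since $R_0=\gamma_n+O(1)$, all the remaining points of $\Theta$ satisfy $R(\theta;M')\le\gamma_n$ when $L$ is large. Applying (2.5) to $M+M'$ gives

$$\mathcal C_n\le\gamma_n+\log Z_*+\eta'+Ce^{-cL}+o(1).$$

Let $L\to\infty$ and $\eta'\to0$ slowly enough with $n$. This proves (3.2) and gives the stated reference prior.

It remains to bound the loss of Jeffreys' prior. Let $\Pi_J^L$ be $\Pi_J$ conditioned on depth at most $L/\sqrt n$. By (6.2), its density with respect to $dA\,dw$ is proportional to $e^{-\tau w+o(1)}$. Let $e_t$ be the exponential law with rate $t$, and let $e_{t,L}$ be that law conditioned on $[0,L]$. Let $\pi$ be the probability density on $\partial\Theta$ proportional to $\int_0^Le^{-\tau w}dw$. Lemma 6.7 with $\omega=e^{-\tau w}$, followed by Jensen's inequality, gives

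$$\begin{aligned}I(\Pi_J^L)&=\gamma_n+\int[\varphi+\Psi_\tau(e_{\tau,L})-\log\pi]\,\pi\,dA+o(1)\\&\le\gamma_n+\log\int e^{\varphi+\Psi_\tau(e_{\tau,L})}dA+o(1).\end{aligned}$$

The factor $e^{o(1)}$ in the density has no effect here, because the risk in Lemma 6.7 is $\gamma_n+O(1)$.

By Lemma 8.3(c) and (3.2), $\delta(\Pi_J^L)\ge c_0-o(1)$ for all large $L$, where $c_0>0$ does not depend on $L$. The discarded set has probability $\alpha\le e^{-cL}$ by (6.3). Conditioning on its indicator gives

$$I(\Pi_J)\le h_2(\alpha)+(1-\alpha)I(\Pi_J^L)+\alpha\,\mathcal C_n,$$

where $h_2$ is binary entropy. Thus $\delta(\Pi_J)\ge(1-\alpha)c_0-h_2(\alpha)-o(1)$, which is bounded away from zero for large $L$. □

**Proof of Theorem 3.1.** If $p/\sqrt n$ does not tend to zero, then along a subsequence it tends to a positive limit or to infinity. Theorem 3.2 or Theorem 3.3(c) shows that $\delta(\Pi_J)$ does not tend to zero.

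Now let $p=o(\sqrt n)$, and put $M=\int_Uf_{\theta'}dV(\theta')$. By Lemma 6.2,

$$R(\theta;M)=\frac p2\log\frac n{2\pi e}+o(1)$$

uniformly on $\Theta$. The density of $m_{\Pi_J}$ is at most $M/V(\Theta)$, so $I(\Pi_J)$ is at least the right side of (3.1).

For the converse, choose $b$ with $p\ll b\ll\sqrt n$, and put $M_b=\int_Uf_{\theta'}e^{-b^2g_+(\theta')^2}dV(\theta')$. By convexity, the map $\theta\mapsto\theta/(1+z/|g(0)|)$ sends $\{g\le z\}$ into $\Theta$ for $z\ge0$. Since $\log\det F$ is $Cp$-Lipschitz, it follows that $V\{g\le z\}\le e^{Cpz}V(\Theta)$. Therefore

$$|M_b|\le V(\Theta)\int_0^\infty2b^2z\,e^{Cpz-b^2z^2}dz=(1+o(1))V(\Theta).$$

Fix $\theta\in\Theta$ and let $h=(g-g(\theta))^2$, so that $h\ge g_+^2$. Jensen's inequality gives

$$R(\theta;M_b)\le R(\theta;M)+b^2\,\mathrm E_\theta\langle h\rangle,$$

where the bracket is the posterior mean for $M$.

At $\theta$, both $h$ and $h'$ vanish, and $h''$ is bounded and has rank at most one. The coefficients of $1/n$ in Lemmas 8.1 and 8.2 are thus $O(1)$ at $\mu(\theta)$. These lemmas give $\mathrm E_\theta\langle h\rangle=O(1/n+p^2/n^2)$, and so $b^2\mathrm E_\theta\langle h\rangle\to0$. Applying (2.5) to $M_b$ bounds $\mathcal C_n$ by the right side of (3.1). □

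## 8. Appendix C: Useful lemmas

**Lemma 8.1.** *Assume (2.1). Let $t$ range over a ball $B\subset\mathbb R^m$ of fixed radius $r$ about zero, with $m\le p$, and let $z$ be a Euclidean parameter. Suppose that, jointly in $(t,z)$, $\Phi\in\mathcal S(1)$, $v\in\mathcal S(p)$ and $h\in\mathcal S(a)$. Suppose also that $\Phi_{tt}\ge cI$ and that the minimizer $\hat t(z)$ has norm at most $r/2$. Let $\langle\cdot\rangle$ denote expectation under the density proportional to $e^{-n\Phi+v}$ on $B$. For every $K\ge1$,*

$$\langle h\rangle=h(\hat t)+\sum_{j=1}^{K-1}\frac{h_j}{n^j}+O\big(a(p/n)^K\big), \tag{8.1}$$

$$\log\int_Be^{-n\Phi+v}dt=\frac m2\log\frac{2\pi}n+\Big[-n\Phi+v-\frac12\log\det\Phi_{tt}\Big]_{\hat t}+\sum_{j=1}^{K-1}\frac{c_j}{n^j}+O\big(p(p/n)^K\big). \tag{8.2}$$

*As functions of $z$, $h_j\in\mathcal S(ap^j)$ and $c_j\in\mathcal S(p^{j+1})$. Wherever $h_t(\hat t)=0$, we have $h_1=\frac12\operatorname{tr}(\Phi_{tt}^{-1}h_{tt})$. In coordinates in which $\Phi_{tt}(\hat t)=I$,*

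$$c_1=\tfrac12(v_{ii}+v_iv_i-v_i\Phi_{ijj})+\tfrac18\Phi_{iik}\Phi_{jjk}+\tfrac1{12}\Phi_{ijk}\Phi_{ijk}-\tfrac18\Phi_{iijj}. \tag{8.3}$$

*Proof.* The implicit function theorem gives $\hat t\in\mathcal S(1)$. Let $\bar\Phi_{tt}$ and $\bar h_t$ be the averages of $\Phi_{tt}$ and $h_t$ over the segment from $\hat t$ to $t$. The vector field $X=\bar\Phi_{tt}^{-1}\bar h_t$ lies in $\mathcal S(a)$ and satisfies $h-h(\hat t)=X^T\Phi_t$.

Define $\mathcal Lh=\operatorname{div}X+X^Tv_t$. Then $\mathcal Lh\in\mathcal S(ap)$, and integration by parts gives

$$\langle h\rangle=h(\hat t)+n^{-1}\langle\mathcal Lh\rangle+O(ae^{-cn}).$$

To bound the boundary term, note that $\Phi\ge\Phi(\hat t)+c$ on $\partial B$. Integrating over the ball of radius $n^{-1/2}$ about $\hat t$ shows that the normalizing integral is at least $e^{-n\Phi(\hat t)-Cp\log n}$, and $p\log n=o(n)$. Iterating the identity proves (8.1), with $h_j=\mathcal L^jh(\hat t)$. Direct differentiation gives the stated value of $h_1$.

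For (8.2), let $\Phi_0$ be the quadratic Taylor polynomial of $\Phi$ at $\hat t$, and take $h=\Phi-\Phi_0$. The pairs $(\Phi_0+\lambda h,\lambda v)$, $0\le\lambda\le1$, satisfy the hypotheses uniformly and have the same minimizer. The derivative of the log integral in $\lambda$ is $\langle v-nh\rangle_\lambda$.

Since $h$ and its first two derivatives vanish at $\hat t$, we have $h(\hat t)=\mathcal L_\lambda h(\hat t)=0$. At $\lambda=0$ the integral is Gaussian, up to relative error $O(e^{-cn})$. Applying (8.1) and integrating in $\lambda$ proves (8.2), with

$$c_j=\int_0^1\big(\mathcal L_\lambda^jv-\mathcal L_\lambda^{j+1}h\big)(\hat t)\,d\lambda.$$

These coefficients are determined by $\Phi$ and $v$ alone. Holding $p$, $\Phi$ and $v$ fixed and letting $n\to\infty$ identifies $c_1$ with the classical Laplace coefficient, which is (8.3). □

**Lemma 8.2.** *Assume (2.1) and (CB), and let $\theta$ lie at distance at least $c$ from the complement of $U$. Write $\mu=\mu(\theta)$ and $\mathcal E=\{\|Y-\mu\|\le r'\}$, with $r'$ fixed. Then $P_\theta(\mathcal E^c)\le e^{-cn}$ and $\mathrm E_\theta\|Y-\mu\|^{2K}\lesssim(p/n)^K$ for every $K$. If $h\in\mathcal S(a)$ on a ball containing the ball of radius $r'$ about $\mu$, then*

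$$\mathrm E_\theta[h(Y)1_{\mathcal E}]=h(\mu)+\sum_{j=1}^{K-1}\frac{d_j}{n^j}+O\big(a(p/n)^K\big).$$

*Here $d_j\in\mathcal S(ap^j)$, jointly in $\theta$ and in any further arguments of $h$. Summing over repeated indices,*

$$d_1=\tfrac12F_{ij}h_{ij},\qquad d_2=\tfrac16\psi_{ijk}h_{ijk}+\tfrac18F_{ij}F_{kl}h_{ijkl}. \tag{8.4}$$

*Proof.* For a unit vector $e$ and small $\lambda$, (CB) gives $\mathrm E_\theta\exp\{n\lambda e^T(Y-\mu)\}\le e^{Cn\lambda^2}$. Chernoff's inequality and a net of at most $5^p$ directions give the tail bound.

The cumulant of $Y$ of order $b$ is $n^{1-b}\psi^{(b)}(\theta)$. Each coordinate of $Y-\mu$ therefore has $2K$th moment $O(n^{-K})$, and Hölder's inequality gives the moment bound.

Expand $h$ at $\mu$ to degree $2K-1$. The remainder contributes $O(a(p/n)^K)$, and the polynomial contributes $O(ae^{-cn})$ on $\mathcal E^c$. The expectation of its term of degree $l$ is a sum over partitions of $l$ indices into blocks of size at least two. For each block of size $b$, the tensor $h^{(l)}$ is contracted with $n^{1-b}\psi^{(b)}$.

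Contracting $b$ indices costs at most a factor $p^{b-1}$ in operator norm: fix $b-1$ of them and apply the Cauchy–Schwarz inequality to the last. The same bound holds after differentiation. A partition with $l-j$ blocks thus contributes $n^{-j}$ times a member of $\mathcal S(ap^j)$. Collecting terms proves the lemma. □

**Lemma 8.3.** *Let $\mathcal T\subset(0,\infty)$ be a compact interval, and let $G_L(t)$ be the supremum of $\Psi_t$ over laws on $[0,L]$.*

*(a) $G$ is finite and Lipschitz on $\mathcal T$, and $G_L\uparrow G$ uniformly there.*

*(b) For every $L$ and $\eta'>0$ there are laws $\rho_t$ on a common finite subset of $[0,L]$, with weights that are positive and Lipschitz in $t\in\mathcal T$, such that*

$$\Psi_t(\rho_t)\ge G_L(t)-\eta',\qquad \max_{0\le w\le L}[\mathcal K(w;\rho_t)-tw]\le G_L(t)+\eta'.$$

*(c) There is $c_0>0$ such that $\Psi_t(e_{t,L})\le G(t)-c_0$ for all $t\in\mathcal T$ and all large $L$, where $e_{t,L}$ is the exponential law $e_t$ of rate $t$ conditioned on $[0,L]$.*

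*Proof.* (a) The entropy of $W+Z$ is at most $\log(2e\,\mathrm E|W+Z|)$, so $G$ is finite on $(0,\infty)$. Both $G$ and $G_L$ are convex, hence locally Lipschitz. Replacing $W$ by $\min(W,L)$ and using lower semicontinuity of mutual information shows that $G_L\uparrow G$. Dini's theorem gives uniformity.

(b) Write $N=N(0,1)$. We use the identity

$$\Psi_t(\rho')=\int[\mathcal K(w;\rho)-tw]\,\rho'(dw)-D(\rho'*N\,\|\,\rho*N). \tag{8.5}$$

On $[0,L]$, the function $\mathcal K$ is jointly continuous in $w$ and in $\rho$ for the weak topology. Hence a maximizer $\rho$ exists. For $\rho'=(1-\alpha)\rho+\alpha\delta_w$, the last term of (8.5) is $O(\alpha^2)$. It follows that $\mathcal K(w;\rho)-tw\le G_L(t)$ on $[0,L]$.

By continuity, both required inequalities hold for all laws near $\rho$ and all arguments near $t$. Cover $\mathcal T$ by finitely many such neighborhoods, and approximate the corresponding maximizers by positive laws on a common grid. Combine these laws with a Lipschitz partition of unity. The inequalities persist because $\Psi_t$ is concave and $\mathcal K$ is convex in the law.

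(c) Let $\Phi_N$ be the standard normal distribution function. The density of $e_t*N$ is $te^{-ty+t^2/2}\Phi_N(y-t)$. Therefore $\mathcal K(w;e_t)-tw$ equals a constant minus $\mathrm E\log\Phi_N(w+Z-t)$, which is strictly decreasing in $w$.

Take $\rho=e_t$ and $\rho'=(1+\alpha h)e_t$ in (8.5), where $h=1_{[0,1]}-e_t[0,1]$. The integral increases by a positive multiple of $\alpha$, and the relative entropy is at most $\alpha^2$. Thus $G(t)>\Psi_t(e_t)$. The difference is continuous in $t$, so it is bounded below on $\mathcal T$.

Finally, by concavity the mutual information of $e_{t,L}$ is at most $(1-e^{-tL})^{-1}$ times that of $e_t$. The mean of $e_{t,L}$ tends to that of $e_t$ uniformly on $\mathcal T$. This proves (c). □
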